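# Markov chains with random observation times: the cost of an unobserved horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with $S$ states is observed at time gaps belonging to a set $\mathcal L$. We ask how many transitions per state are needed to estimate a $k$-step transition probability, without spectral or embeddability conditions. This number is bounded if $k$ is a sum of gaps, grows polynomially in $S$ for the other $k$ in the Arf closure of $\mathcal L$, and is infinite for all remaining $k$. It never exceeds $S^{2/3}$, up to logarithms, and this exponent is attained. For a window of gaps starting at $a$, and under a small fixed misspecification, we find the exponent at every horizon $k>a$ that is not a sum of gaps: it equals $1/\lfloor k/a\rfloor$.

## 1 Introduction

Markov chains are often fitted to panel data in order to forecast. The user chooses the horizon of the forecast, but the collection process sets the gaps between observations. Units inspected every 28 to 31 days may have to be forecast 45 or 100 days ahead.

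Aurouet and Patilea [3] study many independent paths observed at random times. They estimate the powers $P^\ell$ of the transition matrix for the gaps $\ell$ in a window $[\underline L,\overline L]$, extract a root of each, and average the roots. Their guarantees rest on a generator and on eigenvalues bounded away from zero. These conditions are demanding when the state space is large, since a single quickly forgotten feature of the state produces a very small eigenvalue.

A forecast, however, requires only $P^k$. We therefore ask which horizons $k$ can be learned from a set of gaps $\mathcal L$ for an arbitrary chain, and at what cost.

For a window $\mathcal L=\{a,\ldots,b\}$ with $a<b$, put $K=\lfloor k/a\rfloor$. The table gives the number of transitions per state needed to estimate $P^k(x,\mathcal B)$, for a state $x$ and a set $\mathcal B$, to a small fixed accuracy. Logarithmic factors are omitted.

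| Horizon | Exact model | Slightly misspecified model |
|---|---|---|
| a sum of gaps | $1$ | $1$ |
| otherwise, $K=0$ | not identified | not identified |
| otherwise, $K=1$ | $S^{2/3}$ | $S$ |
| otherwise, $K\ge2$ | between $S^{2/(3K)}$ and $S^{1/K}$ | $S^{1/K}$ |

With gaps of 28 to 31 days, the last column gives $S$ at 45 days, a constant at 60 days, $S^{1/2}$ at 70 days and $S^{1/3}$ at 100 days. Such forecasts require inverting a transition, yet they can be made with far too few data to estimate a single row of the matrix in total variation.

Earlier work on incompletely observed chains aims at the matrix or its generator. Barsotti et al. [5] treat unrecorded gaps under a known sparsity pattern. Aznagulov [4] studies the effect of a minimum gap on a test of reversibility, for a fixed generator. Wolfer and Kontorovich [18] study the dependence on $S$ when consecutive states are observed.

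The algebra behind our identification result is classical. It involves the zigzags of Isbell [14], the relation between strict and Arf closures of Lipman [15], and the graphs of the Fine–Wilf theorem [12]. Our contribution is the statistical analysis.

The closest statistical results concern large alphabets. Comparing two unknown distributions on $S$ points takes order $S^{2/3}$ samples [6, 10], as does deciding which of two sampled distributions produced a third sample of the same size [13]. Nearly $S$ samples are needed when some discrepancy must be tolerated [9, 17]. Mixtures of two components are tested in [1]. These results suggest the lower bounds for $K=1$. Our upper bounds must handle several linked, unknown mixtures of $S$ unknown distributions, and we know of no earlier result giving the exponents $1/K$.

We borrow flattening from [11], Maurey's sparsification from [16], masking by heavy symbols from [6], and polynomial moment matching from [17, 19]. One of our estimators has the doubly robust form used for functionals of inverse problems [7].

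Section 2 presents the model and the combinatorics of horizons. Section 3 defines the estimators, and Section 4 states the results. All proofs are in the Appendix.

## 2 Methodology

Fix a finite nonempty set $\mathcal L$ of positive integers and a horizon $k\ge1$, and let $a=\min\mathcal L$. Unless otherwise stated, the constants $c,C$ and those implicit in $\lesssim$ depend only on $k$ and $\mathcal L$.

### 2.1 Markov chains observed at a given set of gaps

Let $P$ be any stochastic matrix on $\mathcal S=\{1,\ldots,S\}$, where $S\ge2$, and let $\delta\in[0,1]$.

**Assumption 1.** For each $x\in\mathcal S$ and $\ell\in\mathcal L$, we observe $n$ draws from a distribution $A_\ell(x,\cdot)$ within total variation distance $\delta$ of $P^\ell(x,\cdot)$. All draws are independent.

**Remark 1.** In the model of [3] without covariates, the first observed transitions of independent paths satisfy Assumption 1 with $\delta=0$, conditionally on their initial states and gaps. Suppose each pair $(x,\ell)$ has probability of order $1/S$, and $n/\log S\to\infty$. Then order $Sn$ paths observed twice provide order $n$ draws for every pair. With covariates, pooling the paths whose covariate is close to a given value leads to a small $\delta>0$.

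The minimax risk and the sample complexity are
$$
R_\delta(S,n)=\max_{x,\mathcal B}\ \inf_{\widehat\theta}\ \sup_{P,(A_\ell)}\mathbb E\big|\widehat\theta-P^k(x,\mathcal B)\big|,\qquad
n_\delta^*(S,\varepsilon)=\inf\{n:R_\delta(S,n)\le\varepsilon\}.
$$
The risk of each estimator is continuous in $(P,(A_\ell))$. Restricting $P$ to be nonsingular, irreducible and aperiodic therefore leaves these quantities unchanged.

### 2.2 The depth of a horizon

Let $\Gamma$ be the set of sums of elements of $\mathcal L$, including $0$. A *walk* is a sequence of integers whose increments lie in $\pm\mathcal L$. Set $\mathcal H_0=\{0,1,2,\ldots\}$ and
$$
\mathcal H_{i+1}=\{j:\text{ some walk joins }j\text{ to }0\text{ inside }\mathcal H_i\cap[0,j]\}.
$$
These sets decrease and contain $\Gamma$. The *depth* of $k$ is $q=\sup\{i:k\in\mathcal H_i\}$. It governs our upper bounds.

The lower bounds use a second index. A *barrier of order $j$* consists of a partition of $\{0,\ldots,k\}$ into $j+1$ intervals, called blocks, and a subset $U$ with $0\in U$ and $k\notin U$. For all $0\le t<t'\le k$ with $t'-t\in\mathcal L$, we require that:

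- if $t\in U$, then $t'\in U$;
- if $t\notin U$ and $t'\in U$, then $t$ and $t'$ lie in different blocks.

Let $\kappa$ be the least order of a barrier, with $\kappa=\infty$ if there is none.

The *Arf closure* of $\mathcal L$, named after [2], is the smallest set that contains $\mathcal L\cup\{0\}$ and contains $u+v-w$ whenever it contains $u\ge v\ge w$.

**Lemma 1.**

1. *The set $\mathcal H_1$ is the Arf closure of $\mathcal L$. Moreover, $q=0$ if and only if $\kappa=0$.*
2. *If $k\notin\Gamma$, then $q$ and $\kappa$ are at most $\lfloor k/a\rfloor$. If in addition $a+1\in\mathcal L$, then $q=\lfloor k/a\rfloor$.*

## 3 Estimation

### 3.1 A linear program in place of matrix roots

Let $\|\cdot\|_{\rm row}$ be the largest $\ell_1$ norm of a row. Given estimates $\widehat A_\ell$, choose stochastic matrices $\widehat P_0=I,\widehat P_1,\ldots,\widehat P_k$ minimizing
$$
\max_{\ell\in\mathcal L,\ 0\le t\le k-\ell}\big\|\widehat P_t\widehat A_\ell-\widehat P_{t+\ell}\big\|_{\rm row}.\tag{1}
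$$
This is a linear program, and $\widehat P_k$ estimates $P^k$. It is useful when the rows of $A_\ell$ can be estimated accurately. The next two estimators are designed for smaller samples.

### 3.2 Successive elimination

The target $\theta=P^k(x,\mathcal B)$ is one coordinate of the column vector $h(j,y)=P^j(y,\mathcal B)$, indexed by $\{0,\ldots,k\}\times\mathcal S$. This vector solves
$$
h(0,y)=\mathbf 1_{\mathcal B}(y),\qquad h(j,y)-\sum_{y'}P^\ell(y,y')h(j-\ell,y')=0\quad(\ell\in\mathcal L,\ \ell\le j\le k).\tag{2}
$$
Write this system as $Gh=\varphi$, with $G=J-Q$. The vector $\varphi$ is known, and the rows of $J$ are known coordinate vectors. Each row of $Q$ is either zero or a probability vector. There are $O(S)$ rows and columns. By splitting the data, we give each nonzero row of $Q$ its own independent sample.

Let $V_i=(\mathcal H_i\cap[0,k])\times\mathcal S$. Let $G_ih=\varphi_i$ be the subsystem formed by the equations whose horizons all lie in $\mathcal H_i$. Write $e_v$ for the coordinate row vector at $v$.

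**Lemma 2.** *For each $v\in V_{i+1}$ there is a row vector $\lambda$ with $\lambda G_i=e_v$ and $\|\lambda\|_1\le k+1$.*

The vector $\lambda$ depends on $P$ and is unknown. Our first algorithm uses only its existence.

**Algorithm 1.** Suppose $1\le q<\infty$. For a large constant $C_1$, set
$$
\eta=\delta+C_1\sqrt{S^{1/q}\log(Sn)/n},\qquad \eta_i=\{24(k+1)\}^i\eta,\qquad m=\lfloor n/(kq)\rfloor.
$$
Start with the list $\mathcal F_0=(\eta\mathbb Z\cap[0,1])^{V_0}$. For $i=0,\ldots,q-1$:

- (S1) Form the empirical version $\widehat G_i$ of $G_i$ from $m$ fresh draws per row.
- (S2) Retain the vectors $g\in\mathcal F_i$ with $\|\widehat G_ig-\varphi_i\|_\infty\le4\eta_i$.
- (S3) Restrict them to $V_{i+1}$. Let $\mathcal F_{i+1}$ be a maximal set of these restrictions whose pairwise sup-norm distances exceed $\eta_{i+1}/2$.

Return $g(k,x)$ for any $g\in\mathcal F_q$, or $0$ if the list is empty.

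A wrong candidate may fit the empirical equations by chance, but only in a limited number of rows. As a result, each round divides $\log|\mathcal F_i|$ by about $n\eta^2$.

### 3.3 A quadratic estimator

When $\delta=0$, we can instead search for the vector $\lambda$ of Lemma 2.

**Algorithm 2.** Set $m=n/(6k)$, $s=\lceil\sqrt m\rceil$ and $D=3(k+1)$. Take three independent samples of Poisson$(m)$ size for each nonzero row of $Q$, returning $0$ if any size exceeds $2m$. For $i=0,1,2$, let $N^i_{ry}$ be the count in row $r$ and column $y$, and let $\widehat G^i=J-N^i/m$.

- (S1) Choose $\widetilde h$ with entries in $[0,1]$ minimizing $\|\widehat G^0\widetilde h-\varphi\|_2$.
- (S2) Let $\Lambda$ be the set of row vectors $\lambda$ with entries in $s^{-1}\mathbb Z$ and $\|\lambda\|_1\le D$. Define
$$
W(\lambda)=I+\operatorname{diag}_y\Big(\sum_r\lambda_r^2N^0_{ry}\Big),\qquad M(\lambda)=\big\{W(\lambda)+m(\widehat G^0)^\top\widehat G^0\big\}^{-1}.
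$$
- (S3) With $\widehat\rho^{\,i}(\lambda)=e_{(k,x)}-\lambda\widehat G^i$, choose $\widehat\lambda\in\Lambda$ minimizing
$$
T(\lambda)=\widehat\rho^{\,1}(\lambda)M(\lambda)\widehat\rho^{\,2}(\lambda)^\top.
$$

Return $\widehat\theta=\widehat\lambda\varphi+\widehat\rho^{\,1}(\widehat\lambda)\widetilde h$.

The matrix $W(\lambda)$ downweights the columns that are noisy for the candidate $\lambda$. The other term in $M(\lambda)$ downweights the directions in which $\widetilde h$ is already accurate.

## 4 Theoretical grounds

### 4.1 Identification

**Proposition 1.** *If $k\in\mathcal H_1$, every solution of (1) satisfies*
$$
\|\widehat P_k-P^k\|_{\rm row}\le2k\max_{\ell\in\mathcal L}\|\widehat A_\ell-P^\ell\|_{\rm row}.
$$
*If $k\notin\mathcal H_1$ and $S\ge2k+3$, there are two stochastic matrices whose $\ell$-th powers agree for all $\ell\in\mathcal L$ and whose $k$-th powers differ. In that case $R_\delta(S,n)=1/2$ for all $n$.*

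**Remark 2.** The inequality is deterministic. With covariates, it transfers any uniform convergence rate for the kernel estimators $\widehat A_\ell(z)$ of [3] to the estimation of $P^k(z)$, for every $k\in\mathcal H_1$. The spectral Assumption 5 of [3] is not needed.

### 4.2 Upper and lower bounds

**Proposition 2.** *If $k\in\Gamma$, then $R_\delta(S,n)\lesssim\delta+n^{-1/2}$. If $k\in\mathcal H_1\setminus\Gamma$, Algorithm 1 gives*
$$
R_\delta(S,n)\lesssim\delta+\sqrt{S^{1/q}\log(Sn)/n}.
$$

**Proposition 3.** *If $k\in\mathcal H_1$ and $n\le S$, Algorithm 2, with its output projected onto $[0,1]$, gives*
$$
R_0(S,n)\lesssim S^{1/2}n^{-3/4}(\log S)^{7/2}.
$$

**Proposition 4.** *Let $k\in\mathcal H_1\setminus\Gamma$.*

1. *If $n$ is large enough and $S\ge C(n^{3/2}\log^2n)^\kappa$, then $R_0(S,n)\ge4^{-\kappa-1}$.*
2. *If $\delta>0$, $n$ is large enough in terms of $\delta$, and $S\ge C(\delta^{-1}n\log^2n)^\kappa$, then $R_\delta(S,n)\ge1/4$.*

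The next two statements follow by solving these bounds for $n$ and using Lemma 1. In both, we fix $0<\varepsilon<4^{-k-1}$ and $0\le\delta\le c\varepsilon$, and take $S$ large. The implicit constants may now depend on $\varepsilon$ and $\delta$.

**Corollary 1.** *For every set of gaps, $n_\delta^*(S,\varepsilon)$ is bounded if $k\in\Gamma$, and is infinite if $k$ lies outside the Arf closure of $\mathcal L$. For all other horizons,*
$$
S^{2/(3\kappa)}(\log S)^{-4/3}\lesssim n_0^*(S,\varepsilon)\lesssim\min\big\{S^{2/3}(\log S)^{14/3},\ S^{1/q}\log S\big\},
$$
*and, when $\delta>0$,*
$$
S^{1/\kappa}(\log S)^{-2}\lesssim n_\delta^*(S,\varepsilon)\lesssim S^{1/q}\log S.
$$

**Corollary 2.** *Suppose $a+1\in\mathcal L$, $k\notin\Gamma$ and $K=\lfloor k/a\rfloor\ge1$. If $\delta>0$, then*
$$
S^{1/K}(\log S)^{-2}\lesssim n_\delta^*(S,\varepsilon)\lesssim S^{1/K}\log S.
$$
*In the exact model, $n_0^*(S,\varepsilon)=S^{2/3+o(1)}$ for $K=1$, and $S^{2/(3K)-o(1)}\le n_0^*(S,\varepsilon)\le S^{1/K+o(1)}$ for $K\ge2$.*

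## 5 Conclusions

The arithmetic of the gaps divides the horizons into three classes, with bounded, polynomial and infinite cost per state. For windows of gaps and a slightly misspecified model, the exponent is determined at every horizon.

Three questions remain open. In the exact model with $K\ge2$, our upper and lower exponents differ by a factor $3/2$. For general sets of gaps, Corollary 1 implies $q\le\kappa$, but we do not claim equality. Finally, Algorithms 1 and 2 are exhaustive searches, and we do not know whether their rates can be reached in polynomial time.

## A Appendix

Notation introduced in a proof is local to its subsection.

### A.1 Walks and identification

*Proof of Lemma 1.* Let $u\ge v\ge w$ belong to $\mathcal H_1$. Follow the walk from $0$ to $u$, then the translated walk for $w$ backwards, then the translated walk for $v$. This reaches $u+v-w$ inside $[0,u+v-w]$. Hence $\mathcal H_1$ contains the Arf closure.

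For the converse, let $H$ be any set of nonnegative integers that contains $0$ and has the Arf property. We show by induction on $j$ that if nonzero steps in $\pm H$ lead from $0$ to $j$ inside $[0,j]$, then $j\in H$. For $j>0$, put $b=\min(H\setminus\{0\})$ and $H'=(H\setminus\{0\})-b$. The set $H'$ has the Arf property and contains $H$. A visited point $t>j-b$ has all its neighbors in $[0,t-b]$. Lowering every such point by $b$ gives a path from $0$ to $j-b$ inside $[0,j-b]$, with steps in $\pm H'$. After deleting null steps, we get $j-b\in H'$, so $j\in H$.

A barrier of order zero is a union of connected components, for walks inside $[0,k]$, that contains $0$ but not $k$. It exists exactly when $k\notin\mathcal H_1$.

If $k\notin\Gamma$, take $U=\Gamma\cap[0,k]$ and the blocks $[ia,(i+1)a)\cap[0,k]$. This gives $\kappa\le\lfloor k/a\rfloor$.

Next, $\mathcal H_i\subset\Gamma\cup[ia,\infty)$ by induction. Indeed, a walk from $j\in\mathcal H_{i+1}\setminus\Gamma$ to $0$ must enter $\Gamma$ by an upward step from a point of $\mathcal H_i\setminus\Gamma$. Thus $j\ge(i+1)a$.

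If $a+1\in\mathcal L$, the reverse inclusion also holds by induction. From $j>(i+1)a$, repeat the moves $j\to j-a-1\to j-1$ until $(i+1)a$ is reached. These moves stay in $[ia,j]$. Then descend to $0$ through multiples of $a$. ∎

*Proof of Lemma 2.* Let $v=(j,y)$. For $t\le j$, let $\pi_t$ be the row vector $P^{j-t}(y,\cdot)$ placed at horizon $t$. Weighting the rows of (2) with horizon $t$ and gap $\ell$ by $P^{j-t}(y,\cdot)$ gives $\pi_t-\pi_{t-\ell}$. The same weighting at horizon zero gives $\pi_0$. Add these combinations, with the appropriate signs, along a self-avoiding walk from $j$ to $0$ in $\mathcal H_i\cap[0,j]$. The sum is $\pi_j=e_v$, and it uses at most $k+1$ probability vectors as weights. ∎

*Proof of Proposition 1.* Let $\epsilon=\max_\ell\|\widehat A_\ell-P^\ell\|_{\rm row}$. The choice $\widehat P_t=P^t$ shows that the minimum in (1) is at most $\epsilon$. Every solution therefore satisfies $\|\widehat P_tP^\ell-\widehat P_{t+\ell}\|_{\rm row}\le2\epsilon$. Hence $\widehat P_tP^{k-t}$ changes by at most $2\epsilon$ at each step of a walk inside $[0,k]$. It equals $P^k$ at $t=0$ and $\widehat P_k$ at $t=k$, and $k$ steps suffice.

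Now let $U$ be a barrier of order zero. Use the states $(t,b)\in\{0,\ldots,k\}\times\{\pm1\}$ and an absorbing state. The absorbing state receives layer $k$ and any additional states. Under $P_+$, the state $(t,b)$ moves to $(t+1,b)$. Under $P_-$, the sign is reversed whenever exactly one of $t,t+1$ belongs to $U$. Then $P_+^\ell=P_-^\ell$ for all $\ell\in\mathcal L$. The probability of going from $(0,+1)$ to $(k,+1)$ in $k$ steps is $1$ under $P_+$ and $0$ under $P_-$. ∎

### A.2 Proof of Proposition 2

If $k\in\Gamma$, concatenate unused draws to simulate $\lfloor n/k\rfloor$ independent trajectories of duration $k$ from $x$. The frequency of $\mathcal B$ has bias at most $k\delta$ and standard deviation $O(n^{-1/2})$.

Now let $1\le q<\infty$. We may assume $\eta\le1$. Taking $C_1$ large makes $m\eta^2$ an arbitrarily large multiple of $S^{1/q}\log(Sn)$.

Condition on $\mathcal F_i$. Call a row $r$ *exceptional* for $g\in\mathcal F_i$ if $|((\widehat G_i-\mathbb E\widehat G_i)g)_r|>\eta$. By Hoeffding's inequality and the independence of the rows, a fixed $g$ has at least $b$ exceptional rows with probability at most
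$$
(CSe^{-2m\eta^2})^b\le e^{-bm\eta^2}.
$$
Put $b_i=\lfloor2\log|\mathcal F_i|/(m\eta^2)\rfloor$. By a union bound, every $g\in\mathcal F_i$ has at most $b_i$ exceptional rows, except with probability $e^{-m\eta^2/2}$.

*A good candidate survives.* Suppose $\mathcal F_i$ contains a vector within $\eta_i$ of $h$, as is true for $i=0$. With probability at least $1-e^{-m\eta^2}$, this vector has no exceptional row. Its empirical residual is then at most $2\eta_i+\delta+\eta\le4\eta_i$, so it is retained. By maximality, $\mathcal F_{i+1}$ contains a vector within $\eta_i+\eta_{i+1}/2\le\eta_{i+1}$ of $h$.

*The list shrinks.* For a retained $g$, the true residual $u=G_ig-\varphi_i$ has entries in $[-1,1]$. At most $b_i$ of them exceed $6\eta_i$ in absolute value. Encode $g$ by the positions $r$ of these entries and the integers $\lfloor u_r/\eta\rfloor$. There are at most $(CS/\eta)^{b_i}$ codes.

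Two candidates with the same code have residuals within $12\eta_i$ of each other. By Lemma 2, they differ on $V_{i+1}$ by at most $12(k+1)\eta_i=\eta_{i+1}/2$. Each code thus contributes at most one element to $\mathcal F_{i+1}$, and
$$
\log|\mathcal F_{i+1}|\le b_i\log(CS/\eta).
$$
Since $\log|\mathcal F_0|\lesssim S\log(CS/\eta)$ and $\eta\ge n^{-1/2}$, iteration gives
$$
b_{q-1}\le CS\left(\frac{2\log(CS/\eta)}{m\eta^2}\right)^q<1.
$$
So $b_{q-1}=0$. With probability $1-O(1/n)$, the list $\mathcal F_q$ consists of a single vector, which is within $\eta_q\lesssim\eta$ of $h$. ∎

### A.3 Proof of Proposition 3

We use the following convex concentration inequality [8, Theorem 6.10]. If $X$ has independent coordinates in $[-1,1]$ and $\psi$ is convex and 1-Lipschitz, then $\mathbb P(\psi(X)>\mathbb E\psi(X)+t)\le e^{-t^2/8}$.

Let $X,X'$ be independent centered row vectors of this kind, and let $B$ be a matrix. Apply the inequality to $\|XB\|_2$, and then apply Hoeffding's inequality conditionally on $X$. With probability at least $1-3e^{-t}$,
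$$
|XBX'^\top|\lesssim\big(t\,\mathbb E\|XB\|_2^2\big)^{1/2}+t\|B\|_{\rm op}.\tag{3}
$$

We may assume that $S$ is large and $n\ge S^{2/3}$. Write $L=\log S$, $\Xi^i=N^i/m-Q$, $\rho(\lambda)=e_{(k,x)}-\lambda G$ and $\|v\|_\lambda^2=vM(\lambda)v^\top$.

*Step 1: preliminary bounds.* The counts $N^i_{ry}$ are independent Poisson variables with means $mQ_{ry}$. Set $b_{ry}=C_0L\sqrt{1+mQ_{ry}}$, with $C_0$ large. By Bernstein's inequality, with probability $1-O(S^{-30})$ we have, for all $i,r,y$,
$$
m|\Xi^i_{ry}|\le b_{ry},\qquad \sum_yN^i_{ry}\le2m,\qquad \|\Xi^0h\|_\infty+\|\Xi^1\widetilde h\|_\infty\lesssim\sqrt{L/m}.\tag{4}
$$
On this event,
$$
1+mQ_{ry}\lesssim L^2(1+N^0_{ry}),\qquad \|\Xi^0_r\|_2^2\lesssim L^2/m.\tag{5}
$$
For the second bound, use $(m\Xi^0_{ry})^2\lesssim L^2mQ_{ry}$ when $mQ_{ry}\ge1$, and $(m\Xi^0_{ry})^2\lesssim L(N^0_{ry}+mQ_{ry})$ otherwise.

Let $g=h-\widetilde h$. Then $\|g\|_\infty\le1$ and $\|\widehat G^0g\|_2\le2\|\Xi^0h\|_2$. Hence $g^\top M(\lambda)^{-1}g\lesssim SL$ for all $\lambda\in\Lambda$. Since $\theta-\widehat\theta=\rho(\widehat\lambda)g-\widehat\lambda\Xi^1\widetilde h$, we obtain
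$$
|\widehat\theta-\theta|\lesssim\sqrt{SL}\,\|\rho(\widehat\lambda)\|_{\widehat\lambda}+\sqrt{L/m}.\tag{6}
$$

*Step 2: a good element of $\Lambda$.* The definition of $M(0)$ gives $\|\widehat G^0_r\|_0^2\le1/m$. By (5), $\|G_r\|_0^2\lesssim L^2/m$.

Lemma 2 provides $\lambda^*$ with $\rho(\lambda^*)=0$ and $\|\lambda^*\|_1\le k+1$. Round its coordinates independently and without bias to adjacent points of $s^{-1}\mathbb Z$. This preserves the expected $\ell_1$ norm, and coordinate $r$ has variance at most $|\lambda^*_r|/s$. By Markov's inequality, some $\lambda^\circ\in\Lambda$ satisfies
$$
\|\rho(\lambda^\circ)\|^2_{\lambda^\circ}\le\|\rho(\lambda^\circ)\|_0^2\lesssim L^2/(ms)\le L^2m^{-3/2}.\tag{7}
$$

*Step 3: truncation and linear terms.* Condition on a sample $N^0$ satisfying its part of (4). For $i=1,2$, replace $\Xi^i_{ry}$ by the centered version of $\Xi^i_{ry}\mathbf 1\{m|\Xi^i_{ry}|\le b_{ry}\}$. On (4), this changes each entry by $O(S^{-10})$, and each $T(\lambda)$ by $O(S^{-5})$, which is negligible.

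The new entries have variance at most $Q_{ry}/m$. They can be written as $2b_{ry}X^i_{ry}/m$, where the $X^i_{ry}\in[-1,1]$ are independent and centered. Viewing $X^i$ as a row vector, define the matrix $F_\mu$ by $\xi^i(\mu):=\mu\Xi^i=X^iF_\mu$. By (5), for $\|\mu\|_1\le D$,
$$
F_\mu^\top F_\mu=\operatorname{diag}_y\Big(\sum_r4\mu_r^2b_{ry}^2/m^2\Big)\preceq\beta^2W(\mu),\qquad \beta=CL^2/m.\tag{8}
$$
In particular, $\|F_\lambda M(\lambda)\rho(\lambda)^\top\|_2\le\beta\|\rho(\lambda)\|_\lambda$. Elements of $\Lambda$ have at most $Ds$ nonzero entries, so $\log|\Lambda|\lesssim sL$. Hoeffding's inequality and a union bound give, with probability $1-O(S^{-2})$,
$$
|\xi^i(\lambda)M(\lambda)\rho(\lambda)^\top|\lesssim\beta\sqrt{sL}\,\|\rho(\lambda)\|_\lambda\lesssim L^{5/2}m^{-3/4}\|\rho(\lambda)\|_\lambda\tag{9}
$$
for all $\lambda\in\Lambda$ and $i=1,2$.

*Step 4: the quadratic term.* Let $Z(\lambda)=\xi^1(\lambda)M(\lambda)\xi^2(\lambda)^\top$. Let $\lambda^{(u)}$ keep the coordinates of $\lambda$ whose absolute value exceeds $D2^{-u}$. Then $\lambda^{(0)}=0$, and $\lambda^{(u)}=\lambda$ for some $u$ with $2^u\le2Ds$. The vector $\lambda^{(u)}$ has at most $2^u$ nonzero entries, so it takes at most $\exp(C2^uL)$ values. It also determines $\lambda^{(u-1)}$.

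Fix $\mu=\lambda^{(u)}$ and $\nu=\lambda^{(u-1)}$, and put $\omega=\mu-\nu$. Then $\|\omega\|_2^2\lesssim2^{-u}$, and
$$
Z(\mu)-Z(\nu)=X^1B_1X^{2\top}+X^2B_2X^{1\top}-X^1B_3X^{2\top},
$$
where
$$
B_1=F_\omega M(\mu)F_\mu^\top,\qquad B_2=F_\omega M(\mu)F_\nu^\top,\qquad B_3=F_\nu\{M(\nu)-M(\mu)\}F_\nu^\top.
$$
We have $W(\omega),W(\nu)\preceq W(\mu)\preceq M(\mu)^{-1}$ and $0\preceq M(\nu)-M(\mu)\preceq W(\nu)^{-1}$. By (8), all three matrices have operator norm at most $\beta^2$. For $i=1,2$,
$$
\mathbb E\|X^iB_i\|_2^2\le\beta^2\,\mathbb E\|\xi^i(\omega)\|_2^2\le\beta^2\|\omega\|_2^2/m\lesssim\beta^4m2^{-u}.
$$

For $B_3$, put $\Delta=W(\mu)-W(\nu)\succeq0$. Since $\nu$ and $\omega$ have disjoint supports, $\operatorname{tr}\Delta\le2m\|\omega\|_2^2$. Also $M(\nu)-M(\mu)\preceq M(\nu)\Delta M(\nu)$. Thus (8) gives
$$
\operatorname{tr}B_3\le\beta^2\operatorname{tr}\{\Delta M(\nu)\}\le\beta^2\operatorname{tr}\Delta.
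$$
As $B_3\succeq0$, it follows that $\mathbb E\|X^1B_3\|_2^2\le\beta^2\operatorname{tr}B_3\lesssim\beta^4m2^{-u}$.

Apply (3) with $t=C2^uL$, and take a union bound over $\mu$ and $u$. With probability $1-O(S^{-2})$, every increment satisfies
$$
|Z(\mu)-Z(\nu)|\lesssim\beta^2(\sqrt{mL}+2^uL)\lesssim L^5m^{-3/2}.
$$
There are $O(L)$ values of $u$, so $\max_\Lambda|Z|\lesssim L^6m^{-3/2}$.

*Step 5: conclusion.* Expand $T$ using $\widehat\rho^{\,i}=\rho+\xi^i$. By (9) and Step 4,
$$
\big|T(\lambda)-\|\rho(\lambda)\|_\lambda^2\big|\le\tfrac12\|\rho(\lambda)\|_\lambda^2+CL^6m^{-3/2}\qquad(\lambda\in\Lambda).
$$
The inequality $T(\widehat\lambda)\le T(\lambda^\circ)$ and (7) now give $\|\rho(\widehat\lambda)\|^2_{\widehat\lambda}\lesssim L^6m^{-3/2}$. Substituting in (6) yields the stated rate. After projection onto $[0,1]$, the excluded events contribute $O(S^{-2})$ to the risk. ∎

### A.4 Proof of Proposition 4

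We hide a sign at the root of a tree that has one level for each change of block. The information leaked by each node must be polynomially small, because its parent examines many children. We achieve this with a standard extrapolation formula.

**Lemma 3.** *Let $\varrho>0$, $\gamma\in(0,1]$, and let $r\ge1$ be an integer. There are points $z_0,\ldots,z_r\in[\gamma\varrho/(16r^2),\varrho/2]$ and real numbers $\alpha_i$ with $\sum\alpha_i=1$ and $\sum|\alpha_i|\le1+\gamma$, such that*
$$
\Big|\sum_i\alpha_iF(z_i)-F(0)\Big|\le2^{1-r}\sup_{|z|<\varrho}|F(z)|
$$
*for every function $F$ holomorphic on $\{|z|<\varrho\}$.*

*Proof.* Take the extremal points of the Chebyshev polynomial $T_r$, transported to the stated interval. Let $\alpha_i$ be the Lagrange coefficients for evaluation at zero. Their signs alternate, so $\sum|\alpha_i|=T_r(y)$, where
$$
y=\frac{1+\gamma/(8r^2)}{1-\gamma/(8r^2)}.
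$$
Write $y=\cosh t$. Then $t^2\le2(y-1)\le\gamma/r^2$, so $T_r(y)=\cosh(rt)\le1+\gamma$. The formula is exact for polynomials of degree at most $r$. By Cauchy's inequalities, the Taylor remainder at each $z_i$ is at most $2^{-r}\sup|F|$. ∎

Fix a barrier of order $\kappa$, and number its blocks $0,\ldots,\kappa$. Let $N=8k(k+1)n$ and $r=\lceil(\kappa+1)\log_2N\rceil$. Apply Lemma 3 with
$$
(\varrho,\gamma)=(N^{-3/2},1)\ \text{ in part 1},\qquad (\varrho,\gamma)=(N^{-1},\delta/\kappa)\ \text{ in part 2}.
$$

*Step 1: a random tree.* Take a complete tree with root $o$, depth $\kappa$ and arity $d=\lceil4/\min_i z_i\rceil+2N$. Note that $d\lesssim r^2/(\gamma\varrho)$. Every node $v$ receives an independent fair sign $\iota_v$. Independently at each internal node $v$, we give weights and types to its children as follows.

- In part 1, draw an index $i$ with probability proportional to $|\alpha_i|$, and set $s_v=\operatorname{sign}\alpha_i$. Create Poisson$(1/z_i)$ *clean* children of weight $z_i$, and Poisson$(N)$ *noisy* children of weight $1/N$.
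- In part 2, set $s_v=1$. For every $i$, create Poisson$(|\alpha_i|/z_i)$ clean children of weight $z_i$. Call them *reversed* if $\alpha_i<0$.

Place these children uniformly at random among the $d$ positions, and give the remaining children weight zero. Let $p_v$ be the distribution proportional to the weights. Set $s_v=1$ at the leaves, and $\sigma_v=\iota_vs_v$ at every node.

The tree has polynomially many nodes in $N$. By Poisson tail bounds, with probability $1-o(1)$, at every internal node the children fit into the $d$ positions, their total weight is at least $3/4$, and the reversed ones have $p_v$-probability at most $\gamma$. On the complementary event we choose any admissible model. This changes the laws below by $o(1)$, so we may compute with the untruncated Poisson variables.

*Step 2: the chain.* The states are the triples $(t,v,b)$, where $0\le t\le k$, the depth of $v$ is the block number of $t$, and $b=\pm1$. Layer $k$ and any additional states lead to an absorbing state. At most $2(k+1)d^\kappa+1$ states are needed, which the hypotheses on $S$ allow.

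The *hidden sign* of a state is $\sigma_vb$ if $t\in U$, and $b$ otherwise. One step increases $t$ by one. Within a block, the node and the hidden sign are preserved. At a change of block, the node moves to a child $w\sim p_v$. The hidden sign is then multiplied by $s_w$ if $w$ is clean, and by a fresh fair sign if $w$ is noisy. This defines $P$.

In part 1, take $A_\ell=P^\ell$. In part 2, modify only the transitions starting at a time in $U$, by changing the final sign once for each reversed node entered. Each row then changes by at most $\kappa\gamma=\delta$ in total variation.

Let $x=(0,o,+1)$, and let $\mathcal B$ be the set of states $(k,v,+1)$. Since $0\in U$ and $k\notin U$, we have $2\theta-1=\sigma_o\Phi_o$, where $\Phi=1$ at the leaves and
$$
\Phi_v=\sum_{w\text{ clean}}p_v(w)s_w\Phi_w.
$$
In part 2, this gives $2\theta-1=\iota_o$. In part 1, independence gives
$$
\mathbb E(s_v\Phi_v)=\mathbb E\{s_v\,p_v(\text{clean})\}\,\mathbb E(s_w\Phi_w).
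$$
Here $\mathbb Es_v=1/\sum|\alpha_i|\ge1/2$, and $p_v(\text{clean})\to1/2$ in probability. Therefore
$$
\mathbb E\{\iota_o(2\theta-1)\}\ge\begin{cases}4^{-\kappa}-o(1)&\text{in part 1},\\ 1-o(1)&\text{in part 2}.\end{cases}\tag{10}
$$

*Step 3: a more informative experiment.* At each internal node $v$, give the observer two independent, randomly ordered streams of draws. In each stream, a child $w$ of weight $z$ appears Poisson$(Nz)$ times.

- The first stream shows $(w,s_w,\iota_w)$.
- The second shows $(w,\sigma_v\iota_w)$, with the sign changed if $w$ is reversed.

For a noisy child, all signs shown are replaced by fresh fair signs.

The original data can be simulated from these streams. Consider a transition from $(t,v,b)$ with gap $\ell$. If $t+\ell>k$, it ends in the absorbing state. If no block is left, the barrier conditions show that it ends in $(t+\ell,v,b)$. Otherwise it descends through nodes $w_1,\ldots,w_j$, which we read from unused draws. Without noisy or reversed nodes, the final sign is found as follows.

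- If $t\in U$, then $t+\ell\in U$, and the sign is $b\sigma_v\sigma_{w_j}s_{w_1}\cdots s_{w_j}$. This is $b$ times the product of the signs in the second streams.
- If neither time is in $U$, the sign is $bs_{w_1}\cdots s_{w_j}$, which is read from the first streams.
- If only $t+\ell$ is in $U$, the sign is $bs_{w_1}\cdots s_{w_{j-1}}\iota_{w_j}$, which is also read from the first streams.

The same rules give a fair sign when a noisy node is entered, and they reproduce the reversals of part 2. Each stream is used at most $2k(k+1)n=N/4$ times, so all streams are long enough with probability $1-o(1)$.

Define a record $\mathcal D_v$ recursively. It is empty at a leaf. At an internal node, it is the multiset of *marks* of the children drawn at least once. The mark of $w$ consists of the signs it shows in each stream, together with $\mathcal D_w$.

Positions and stream orders are uniform. The records of undrawn children are independent of the parent's record and signs, and have a known law. Working down from the root, we can therefore generate all streams from $\mathcal D_o$ without knowing $\iota_o$. It remains to show that $\mathcal D_o$ is nearly independent of $\iota_o$.

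*Step 4: the law of a record.* Let $\|\cdot\|$ denote the total mass norm of a signed or complex measure. For a node $v$ at height $j$, let $\epsilon_j$ be the distance in this norm between the laws of $\mathcal D_v$ given $\iota_v=+1$ and given $\iota_v=-1$. Then $\epsilon_0=0$. We claim that
$$
\epsilon_j\le CN2^{-r}+2N\epsilon_{j-1}.\tag{11}
$$

Let $\mathbb Q^\sigma_{fg}$ be the law of the mark of a clean, unreversed child drawn $f$ times in the first stream and $g$ times in the second, given $\sigma_v=\sigma$. A Poisson$(1/z)$ family of such children of weight $z$ produces a Poisson process of marks with intensity
$$
\nu_z^\sigma=e^{-2Nz}\sum_{f+g\ge1}\frac{N^{f+g}z^{f+g-1}}{f!\,g!}\,\mathbb Q^\sigma_{fg}.
$$
This expression is entire in $z$, and $\nu_0^\sigma=N(\mathbb Q^\sigma_{10}+\mathbb Q^\sigma_{01})$. The law $\mathbb Q^\sigma_{10}$ does not depend on $\sigma$, while $\mathbb Q^\sigma_{01}$ is the law of $(\sigma\iota_w,\mathcal D_w)$. Hence
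$$
\|\nu_0^+-\nu_0^-\|=N\epsilon_{j-1}.\tag{12}
$$
We also use the fact that the distance between two Poisson process laws is at most twice the distance between their intensities.

In part 2, the record is a Poisson process given $\iota_v$. Its two possible intensities differ by $\sum_i\alpha_i(\nu^+_{z_i}-\nu^-_{z_i})$. For $|z|<1/N$ we have $\|\nu_z^\sigma\|\lesssim N$. Applying Lemma 3 to integrals of bounded functions, and using (12), proves (11).

In part 1, the noisy children add the intensity
$$
\nu^\circ=Ne^{-2}\sum_{f+g\ge1}\frac{\mathbb Q^\circ_{fg}}{f!\,g!}.
$$
Under $\mathbb Q^\circ_{fg}$, the signs are uniform and independent of $\mathcal D_w$, which has the same marginal law as for a clean child. Thus $\mathbb Q^\sigma_{fg}\le4^{f+g}\mathbb Q^\circ_{fg}$.

Let $\Pi_z^\sigma$ be the Poisson law with intensity $\nu^\circ+\nu_z^\sigma$. The two conditional laws of $\mathcal D_v$ differ by
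$$
\Big(\sum_i|\alpha_i|\Big)^{-1}\sum_i\alpha_i(\Pi^+_{z_i}-\Pi^-_{z_i}).\tag{13}
$$
Fix $\sigma$, and put $\nu=\nu^\circ+\nu_0^\sigma$ and $u_z=\mathrm d(\nu_z^\sigma-\nu_0^\sigma)/\mathrm d\nu$. Let $z$ be complex with $|z|<N^{-3/2}$. On marks with $f+g=1$, we have $|u_z|\lesssim|e^{-2Nz}-1|$. On the other marks, $|u_z|\lesssim(4N|z|)^{f+g-1}$. In both cases $|u_z|\lesssim N^{-1/2}$.

The density of $\Pi_z^\sigma$ with respect to $\Pi_0^\sigma$ is
$$
\exp\Big(-\int u_z\,\mathrm d\nu\Big)\prod_{\text{marks }\zeta}\{1+u_z(\zeta)\}.
$$
It extends holomorphically to complex $z$. Its second absolute moment is $\exp(\int|u_z|^2\,\mathrm d\nu)\le C$, since $\nu$ has mass at most $3N$. For any function $|\psi|\le1$, the map $z\mapsto\int\psi\,\mathrm d\Pi_z^\sigma$ is therefore holomorphic and bounded by $C$ on $\{|z|<\varrho\}$. Lemma 3 gives
$$
\Big\|\sum_i\alpha_i\Pi^\sigma_{z_i}-\Pi_0^\sigma\Big\|\lesssim2^{-r}.
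$$
Together with (12) and (13), this proves (11).

*Step 5: conclusion.* Iterating (11) gives $\epsilon_\kappa\lesssim N^\kappa2^{-r}\le1/N$. Every estimator $\widehat\theta\in[0,1]$ therefore satisfies $\mathbb E\{\iota_o(2\widehat\theta-1)\}=o(1)$, uniformly in $\widehat\theta$. Consequently,
$$
2\,\mathbb E|\widehat\theta-\theta|\ge\mathbb E\{\iota_o(2\theta-1)\}-o(1).
$$
The minimax risk is at least this Bayes risk, and (10) proves both parts. ∎
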